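\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\eop}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{Whittle Indexability without Thresholds for Joint Estimation and Scheduling over Two-State Markov Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study discounted downlink scheduling over two-state Markov channels, where the expected rate of the scheduled user is a nonlinear function of the scheduler's belief. Ouyang, Murugesan, Eryilmaz and Shroff stated that this problem is Whittle indexable when the reward is convex and increasing and feedback is never lost. Their argument rests on a threshold property. We show that this property, and the index formula drawn from it, can fail within their model. We then prove indexability by a different argument and under weaker hypotheses. A nonnegatively correlated channel is indexable for every monotone reward, even if feedback is lost independently with any probability less than one. A negatively correlated channel with lossless feedback is indexable for every convex reward. Both results hold for every discount factor and on the whole belief interval. For lossless feedback we also derive the index explicitly.

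Three counterexamples mark the limits of these results. Convexity cannot replace monotonicity in the first, monotonicity cannot replace convexity in the second, and the second does not extend to lossy feedback, even for convex increasing rewards.
\end{abstract}

\section{Introduction}

A base station that hears only from the user it serves must schedule on the basis of old channel reports. When the channels have memory, each transmission both carries data and improves later decisions. The resulting control problem is a restless multi-armed bandit. The standard way to approach it is Whittle's index policy \cite{Whittle}, which is defined only when a condition called \emph{indexability} holds.

For two-state Markov channels, Liu and Zhao \cite{LZ} proved indexability when the reward is linear in the belief that the channel is good. Channel estimation and rate adaptation make the reward nonlinear. Ouyang, Murugesan, Eryilmaz and Shroff \cite{OMES} showed that an optimally chosen estimator and rate adapter give a convex increasing reward. Their main result states that the problem is indexable for such rewards and gives a formula for the index. As in \cite{LZ}, the first step is to argue that a single user should be served exactly when its belief exceeds a threshold.

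In this paper we prove indexability without a threshold property. We allow rewards that are not convex, such as those produced by an outage constraint, and we allow feedback to be lost. Our results are the following.

\noindent$\bullet$ In Section~\ref{sec:ind} we show that the threshold property of \cite{OMES} is false, already for rate adaptation without an estimator. In the same example the index is not monotone in the belief and differs from the formula of \cite{OMES}.

\noindent$\bullet$ In the same section we prove indexability for nonnegatively correlated channels with any monotone reward and any positive probability of feedback delivery (Proposition~\ref{prop:pos}). We also prove it for negatively correlated channels with any convex reward and lossless feedback (Proposition~\ref{prop:neg}). The indexability statement of \cite{OMES} is a special case of these two results.

\noindent$\bullet$ In Section~\ref{sec:index} we derive the index in both cases when feedback is lossless.

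\noindent$\bullet$ In Section~\ref{sec:limits} we show that the two hypotheses on the reward cannot be interchanged, and that feedback losses can destroy indexability under negative correlation.

The closest related works rely on structure that is absent here. Mate et al.\ \cite{Mate} prove that collapsing bandits are indexable whenever threshold policies are optimal. The verification theorems of Ni\~no-Mora \cite{NM20,NM26} establish indexability together with threshold optimality, so they cannot cover our class. Liu, Weber and Zhao \cite{LWZ} treat a class of reset processes for which the index policy is myopic. Chen, Liew and Shao \cite{CLS} allow a concave penalty of the belief under the average criterion. Their penalty is paid under both actions, so it cancels when the actions are compared and the active set is an interval. In our problem the nonlinear term is earned only by transmitting. Observation errors \cite{LWZh} and channels with more than two states \cite{Liu} are other extensions of \cite{LZ}, which we do not consider.

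We use two known ideas. The slope of the value function in the subsidy measures discounted activity \cite{Whittle,LZ}, which reduces indexability to the sign of the marginal work of \cite{NM01,NM20}. We determine that sign by comparing rewards per discounted transmission, a ratio of the kind introduced by Gittins \cite{Gittins}. The new step is to show that, for nonnegative correlation and a nondecreasing reward, this ratio does not decrease while a user waits below the steady state, however irregular the optimal policy is.

\section{System Model and Problem Statement}

\subsection{Channel Model}

A base station serves $N$ users over independent channels. Each channel is a Markov chain with a high and a low state. Indexability is a property of a single user, so we omit the user index. The next state is high with probability $p\in(0,1)$ if the present state is high, and with probability $r\in(0,1)$ if it is low. The channel is \emph{nonnegatively correlated} if $p\ge r$ and \emph{negatively correlated} if $p<r$.

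The \emph{belief} is the conditional probability of the high state. Without new information, a belief $y$ moves in one slot to
\[
Qy=r+(p-r)y .
\]
The steady state is $\pi^0=r/(1+r-p)$, and
\[
Q^ty-\pi^0=(p-r)^t(y-\pi^0).
\]
We write $\xi_t=Q^t0$ and $\zeta_t=Q^t1$ for the beliefs $t$ slots after a low and a high report. Thus $\xi_1=r$ and $\zeta_1=p$.

\subsection{Scheduling Model}

One user is served per slot. Serving a user with belief $y$ earns $R(y)$, where $R:[0,1]\to\mathbb R$ is bounded. The served user then reports its channel state. The report arrives with probability $s\in(0,1]$, independently of everything else, and the next belief is then $p$ or $r$. If the report is lost, or the user is not served, the next belief is $Qy$. Rewards are discounted by $\beta\in(0,1)$.

In \cite{OMES}, $s=1$ and $R$ is convex and increasing. For example, let the two states support rates $\delta$ and $1$. Choosing the better rate without an estimator gives $R(y)=\max\{\delta,y\}$. Now suppose that rate $1$ may be used only when its outage probability is at most $\epsilon<1-\delta$. Then $R(y)=\delta$ for $y<1-\epsilon$ and $R(y)=y$ otherwise. This reward is monotone but neither convex nor continuous.

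\subsection{Formal Problem Statement}

In the \emph{$\omega$-subsidy problem}, a single user either transmits, or idles and earns $\omega$. Subtracting $\omega$ from every slot gives the equivalent problem in which idling earns $0$ and transmitting earns $R(y)-\omega$. Let $U=U_\omega\ge0$ be its value function. Put $u_0=\beta U(r)$, $u_1=\beta U(p)$ and
\begin{equation}\label{eq:G}
G(y)=\frac{R(y)-\omega}{s}+(1-y)u_0+yu_1 .
\end{equation}
By standard discounted dynamic programming \cite{Bert}, $U$ is the unique bounded solution of
\begin{equation}\label{eq:bell}
U(y)=\max\{\beta U(Qy),\ sG(y)+(1-s)\beta U(Qy)\},
\end{equation}
and it is the limit of value iteration. Only countably many beliefs can be reached from a given one, so no regularity of $R$ is needed.

An \emph{optimal policy} is a map $\mu:[0,1]\to\{0,1\}$, with $1$ meaning transmit, that selects a maximizer in (\ref{eq:bell}) at every belief. The advantage of transmitting is
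\[
A_\omega(y)=s\,[G(y)-\beta U(Qy)],
\]
and $D(\omega)=\{y:A_\omega(y)\le0\}$ is the set where idling is optimal. As in \cite{Whittle,OMES}, the user is \emph{indexable} if $D(\omega)$ increases from $\emptyset$ to $[0,1]$ as $\omega$ runs over $\mathbb R$. The index is then
\[
W(\pi)=\min\{\omega:A_\omega(\pi)\le0\}.
\]

Exchanging the names of the two states replaces $y$ by $1-y$ and $(p,r)$ by $(1-r,1-p)$. This \emph{relabeling} preserves $p-r$, convexity of $R$ and indexability. It turns a nonincreasing reward into a nondecreasing one.

\section{The Subsidy Problem -- Structural Properties}

Between two reports the belief moves deterministically, so a policy is described by a \emph{schedule} $a=(a_1,a_2,\ldots)$ of zeros and ones. For a bounded function $\chi$, define
\[
K_a\chi(y)=\sum_{t\ge1}\beta^t\,s\,a_t(1-s)^{a_1+\cdots+a_{t-1}}\chi(Q^ty),
\]
with $0^0=1$. This equals $E[\beta^T\chi(Q^Ty)]$, where $T$ is the first slot in which a report arrives. Throughout, a term with the factor $\beta^\infty$ is zero. The mass $\kappa(a)=E[\beta^T]$ is at most $\beta$. It is largest for the schedule of all ones, because $\Pr(T>t)=(1-s)^{a_1+\cdots+a_t}$.

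For a policy $\mu$, let $a(y)$ be the schedule with $a_t=\mu(Q^ty)$. Let $F(y)$ be the expected discounted number of transmissions from belief $y$. Put $f_0=\beta F(r)$, $f_1=\beta F(p)$ and
\begin{align*}
H(y)&=1/s+(1-y)f_0+yf_1,\\
M(y)&=s\,[H(y)-\beta F(Qy)],\\
\phi(y)&=H(y)-\beta H(Qy).
\end{align*}
The \emph{marginal work} $M(y)$ is the change in the discounted number of transmissions caused by transmitting, rather than idling, in the first slot. The functions $H$ and $\phi$ are affine, $H>0$, and $\phi(\pi^0)=(1-\beta)H(\pi^0)>0$.

\begin{lemma}\label{lem:basic}
(a) For every belief $y$ and optimal policy $\mu$,
\begin{align*}
\beta U(Qy)&=\max_aK_aG(y)=K_{a(y)}G(y),\\
\beta F(Qy)&=K_{a(y)}H(y).
\end{align*}
If $s=1$, then $U(y)=\max_{0\le n\le\infty}\beta^nG(Q^ny)$.

(b) Let $p\ge r$ and let $R$ be nondecreasing. Then $U$ is nondecreasing. If $y\ge\pi^0$ and $U(y)>0$, then $A_\omega(y)>0$.
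\end{lemma}

\pf For $i\in\{0,1\}$, (\ref{eq:bell}) gives
\[
U(y)\ge isG(y)+(1-is)\beta U(Qy),
\]
with equality for $i=\mu(y)$. For $i=\mu(y)$, the same equality holds with $F,H$ in place of $U,G$. Iterating along $Qy,Q^2y,\ldots$ proves (a).

Under the hypotheses of (b), value iteration preserves monotonicity, since $Q$ is nondecreasing and a nondecreasing iterate has $u_1\ge u_0$. If idling is optimal at $y\ge\pi^0$, then $U(y)=\beta U(Qy)\le\beta U(y)$, so $U(y)=0$. \eop

We call $\pi$ a \emph{tie} at $\omega$ if $A_\omega(\pi)=0$ and $U_\omega(Q\pi)>0$. The next lemma is the derivative criterion of \cite{Whittle,LZ}, in a form that does not assume thresholds.

\begin{lemma}\label{lem:crit}
(a) If $M(\pi)>0$ for every $\omega$, every tie $\pi$ at $\omega$ and every policy optimal at $\omega$, then the user is indexable.

(b) If some tie $\pi$ at some $\omega$ has $M(\pi)<0$ for every policy optimal at $\omega$, then the user is not indexable.
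\end{lemma}

\pf See Appendix~\ref{app:crit}. \eop

\section{Whittle's Indexability Analysis}\label{sec:ind}

\subsection{Failure of Thresholdability}

Proposition~2 of \cite{OMES} asserts that transmitting is optimal exactly above a threshold. Its proof notes that the values of the two actions are convex in the belief and are ordered differently at $0$ and at $1$. Two such functions can cross more than once, and this happens in the following example.

\begin{proposition}\label{prop:nothr}
Let $p=3/4$, $r=1/4$, $\beta=1/2$, $s=1$ and $R(y)=\max\{3/8,y\}$. At $\omega=5/12$, the unique optimal action is to transmit at $1/4$, to idle at $3/8$, and to transmit at $3/4$. Moreover,
\[
W(1/4)=\tfrac{161}{384}>\tfrac{159}{384}=W(3/8).
\]
\end{proposition}

\pf Let $\omega\le161/384$. We claim that $u_0=7/16-\omega$ and $u_1=11/16-\omega$. These values give
\[
G(y)=R(y)+y/4+7/16-2\omega,
\]
which is increasing, is positive on $[1/4,1]$, and satisfies $u_0=\beta G(r)$ and $u_1=\beta G(p)$. By uniqueness in (\ref{eq:bell}), the claim holds if $n=0$ maximizes $\beta^nG(Q^ny)$ for $y=p$ and $y=r$. For $y=p$ it is the unique maximizer, since $Q^np<p$ for $n\ge1$.

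The orbit of $r$ is $\frac14,\frac38,\frac7{16},\ldots$, and it increases to $\frac12$. At these four points, $G+2\omega$ equals $\frac78,\frac{29}{32},\frac{63}{64},\frac{17}{16}$. Therefore
\begin{align*}
G(\tfrac14)-\tfrac12G(\tfrac38)&=\tfrac{162}{384}-\omega>0,\\
G(\tfrac14)-\tfrac14G(\tfrac7{16})&=\tfrac32\big(\tfrac{161}{384}-\omega\big)\ge0,\\
G(\tfrac14)-\tfrac18G(\tfrac12)&=\tfrac74\big(\tfrac{95}{224}-\omega\big)>0.
\end{align*}
The last line covers all $n\ge3$. This proves the claim and shows that $W(1/4)=161/384$. Similarly,
\begin{align*}
G(\tfrac38)-\tfrac12G(\tfrac7{16})&=\tfrac{159}{384}-\omega,\\
G(\tfrac38)-\tfrac14G(\tfrac12)&=\tfrac32\big(\tfrac{41}{96}-\omega\big)>0.
\end{align*}
So $A_\omega(3/8)$ has the sign of $159/384-\omega$. Since $5/12=160/384$, all assertions follow. \eop

\noindent\textbf{Remark:} The three beliefs are $\xi_1$, $\xi_2$ and $\zeta_1$, so they occur in ordinary operation. The proofs of indexability and of the index formula in \cite[Propositions~3 and~4]{OMES} both use the threshold property. A new argument is therefore needed even for convex increasing rewards.

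\subsection{Nonnegatively Correlated Channels}

The ratio $G(y)/H(y)$ is a net reward per discounted transmission. We show that it does not decrease when a user below the steady state waits. At a tie, transmitting and waiting have the same net reward, so waiting cannot use more transmissions. The following lemma gives the strict form of this conclusion.

\begin{lemma}\label{lem:ratio}
Let $p\ge r$, let $R$ be nondecreasing, and fix $\omega$ and an optimal policy. If $\pi<\pi^0$, $A_\omega(\pi)\ge0$ and $G(\pi)>0$, then $H(\pi)>K_bH(\pi)$ for every schedule $b$.
\end{lemma}

\pf See Appendix~\ref{app:ratio}. \eop

Our main result follows.

\begin{proposition}\label{prop:pos}
If $p\ge r$, then the user is indexable for every monotone $R$, every $s\in(0,1]$ and every $\beta\in(0,1)$.
\end{proposition}

\pf By relabeling, we may take $R$ nondecreasing. Let $\pi$ be a tie. Then $U(\pi)=G(\pi)=\beta U(Q\pi)>0$, and Lemma~\ref{lem:basic}(b) forces $\pi<\pi^0$. Lemmas~\ref{lem:basic}(a) and~\ref{lem:ratio} give
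\[
M(\pi)=s\,[H(\pi)-K_{a(\pi)}H(\pi)]>0
\]
for every optimal policy. Now apply Lemma~\ref{lem:crit}(a). \eop

\subsection{Negatively Correlated Channels}

Here the belief oscillates, and convexity limits how long it pays to wait.

\begin{lemma}\label{lem:wait}
Let $p<r$, $s=1$, and let $R$ be convex. If $U(y)>0$, then every maximizer $n$ of $\beta^nG(Q^ny)$ is $0$ or $1$.
\end{lemma}

\pf The function $G$ is convex, and for $n\ge2$ the point $Q^ny$ lies between $y$ and $Qy$. If $G(Q^ny)>0$, then
\begin{align*}
\beta^nG(Q^ny)&\le\beta^n\max\{G(y),G(Qy)\}\\
&<\max\{G(y),\beta G(Qy)\}.
\end{align*}
Otherwise, and for $n=\infty$, the term is at most $0<U(y)$. \eop

\begin{proposition}\label{prop:neg}
If $p<r$ and $s=1$, then the user is indexable for every convex $R$ and every $\beta\in(0,1)$.
\end{proposition}

\pf Fix a tie $\pi$ and an optimal policy. By relabeling, assume $\pi\le\pi^0$. The policy transmits at $Q\pi$, since otherwise it would be optimal to wait at least two slots from $\pi$, contrary to Lemma~\ref{lem:wait}. Hence $M(\pi)=\phi(\pi)$ and $G(Q\pi)>0$.

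Suppose that $\phi(\pi)\le0$. Since $\phi(\pi^0)>0$, the affine function $\phi$ is increasing and $\phi(0)\le0$. The slope of $\phi$ is $1-\beta(p-r)>0$ times that of $H$, so $H$ is increasing too.

We have $Q\pi\in[\pi^0,r]\subset[Qr,r]$. By convexity, $G(r)>0$ or $G(Qr)>0$, so $U(r)>0$. The policy therefore transmits at $r$ or at $Qr$. Transmitting at $r$ would give $f_0=\beta H(r)$ and $\phi(0)=1$, which is impossible. Thus $f_0=\beta^2H(Qr)$, and
\begin{equation}\label{eq:n1}
\phi(0)=1-\beta\phi(r)\ge1-\beta\phi(1).
\end{equation}

If the policy transmits at $p$, then $\phi(1)=1$. Otherwise $f_1=\beta^nH(\zeta_n)$ for some $2\le n\le\infty$. Since $\zeta_n\le\zeta_2=Qp$, this gives $f_1\le\beta^2H(Qp)$ and so $\phi(1)\le1-\beta\phi(p)$. In both cases,
\begin{equation}\label{eq:n2}
\phi(1)\le1-\beta\phi(0).
\end{equation}
Together, (\ref{eq:n1}) and (\ref{eq:n2}) yield $\phi(0)\ge1/(1+\beta)$, a contradiction. Hence $M(\pi)>0$, and Lemma~\ref{lem:crit}(a) applies. \eop

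\section{Whittle's Index Policy}\label{sec:index}

Suppose that each user satisfies the hypotheses of Proposition~\ref{prop:pos} or~\ref{prop:neg}. Then Whittle's policy, which serves a user of largest index, is well defined. We now compute the index for $s=1$.

For $p\ge r$, put $\gamma=\beta/(1-\beta p)$ and
\begin{gather*}
\rho(y)=R(y)+\gamma yR(p),\qquad \tau(y)=1+\gamma y,\\
m(y)=1-\frac{(1-\beta)y}{1-\beta p},\qquad c_L=\frac{\beta^L}{1-\beta^Lm(\xi_L)}.
\end{gather*}
For integers $L\ge1$, let
\[
\rho_L=\rho+c_L\rho(\xi_L)\,m,\qquad \tau_L=\tau+c_L\tau(\xi_L)\,m,
\]
and let $\rho_\infty=\rho$, $\tau_\infty=\tau$. For a belief $\pi$ and $1\le L,n\le\infty$, define
\begin{align*}
X_{L,n}&=\rho_L(\pi)-\beta^n\rho_L(Q^n\pi),\\
Y_{L,n}&=\tau_L(\pi)-\beta^n\tau_L(Q^n\pi).
\end{align*}
Consider the policy that transmits one slot after a high report and $L$ slots after a low one. Under it, $X_{L,n}$ and $Y_{L,n}$ are the extra reward and work from transmitting now rather than $n$ slots later.

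For $p<r$ and $(L_0,L_1)\in\{1,2,\infty\}^2$, let $G^{L_0,L_1}_\omega$ be the function (\ref{eq:G}) with $u_0,u_1$ determined by
\begin{equation}\label{eq:nine}
u_0=\beta^{L_0}G(\xi_{L_0}),\qquad u_1=\beta^{L_1}G(\zeta_{L_1}).
\end{equation}
This linear system is a contraction, so it has a unique solution, which is affine in $\omega$.

\begin{proposition}\label{prop:index}
Let $s=1$.

\noindent Case 1: $p\ge r$ and $R$ is nondecreasing. Then $W(\pi)=R(\pi)$ for $\pi\ge p$, and $W(\pi)=\rho(\pi)/\tau(\pi)$ for $\pi^0\le\pi<p$. For $\pi<\pi^0$,
\begin{equation}\label{eq:W}
W(\pi)=\sup_{L:\,Y_{L,1}>0}\ \min_{1\le n\le\infty}\frac{X_{L,n}}{Y_{L,n}},
\end{equation}
and all denominators in (\ref{eq:W}) are positive.

\noindent Case 2: $p<r$ and $R$ is convex. Let $G_\omega$ be the pointwise maximum of the nine functions $G^{L_0,L_1}_\omega$. Then
\[
W(\pi)=\min\big\{\omega:G_\omega(\pi)\le\max\{0,\beta G_\omega(Q\pi)\}\big\}.
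\]
\end{proposition}

\pf See Appendix~\ref{app:index}. \eop

\noindent\textbf{Remark:} In Case 1, the expressions for $\pi\ge\pi^0$ agree with those of \cite{OMES}. For $\pi<\pi^0$, Proposition~4 of \cite{OMES} gives the single ratio $X_{L,1}/Y_{L,1}$, where $L$ is the first integer with $\xi_L>\pi$. At $\pi=1/4$ in Proposition~\ref{prop:nothr}, that ratio is $162/384$, while the index is $161/384$. In Case 2, both sides of the inequality are piecewise linear in $\omega$ with a bounded number of pieces. The index therefore takes a constant number of arithmetic operations and evaluations of $R$.

\section{Limits of Indexability}\label{sec:limits}

The two signs of correlation need different hypotheses, as the next result shows.

\begin{proposition}\label{prop:limits}
In each of the following settings there is a reward of the stated kind for which the user is not indexable.

\noindent(i) $R$ is convex, for $s=1$, any $p>r$, and any $\beta$ with $\beta r>(1-\beta)(1-\beta(p-r))$.

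\noindent(ii) $R$ is nondecreasing, for $s=1$, any $p<r$, and all $\beta$ close enough to $1$.

\noindent(iii) $R$ is convex and increasing, for $s=9/10$, $p=1/4$, $r=3/4$, and all $\beta$ close enough to $1$.
\end{proposition}

\pf Each construction produces a tie with negative marginal work. They are given in Appendix~\ref{app:limits}. \eop

\noindent\textbf{Remark:} In (ii) and (iii), indexability fails at a belief that arises after a report. In (i), it fails at an initial belief that is not of the form $\xi_t$ or $\zeta_t$.

\section{Conclusion}

Threshold policies need not be optimal in joint estimation and scheduling over a two-state channel, but indexability does not depend on them. Under nonnegative correlation, a monotone reward suffices, with or without independent feedback losses. Under negative correlation, a convex reward suffices when feedback is lossless. For lossless feedback we obtained the index in both cases. These results concern the existence and value of the index, and we make no claim that the index policy is optimal for $N$ users.

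\appendices

\section{Proof of Lemma~\ref{lem:crit}}\label{app:crit}

The value of a policy $\mu$ is $B^\mu-\omega F^\mu$, where $B^\mu$ is the expected discounted sum of the rewards $R$ that it collects. Hence $U_\omega(y)$ is convex, nonincreasing and Lipschitz in $\omega$. It follows that $A_\omega(\pi)$ is continuous in $\omega$ and has a right derivative $\partial_+A_\omega(\pi)$. We first show that
\begin{equation}\label{eq:der}
\partial_+A_\omega(\pi)=-M(\pi)
\end{equation}
for some policy optimal at $\omega$.

The set $S=\{Q^t\pi,\xi_t,\zeta_t:t\ge0\}$ is countable and closed under transitions. Take $\omega_n\downarrow\omega$ and policies $\mu_n$ optimal at $\omega_n$. Along a subsequence, $\mu_n$ converges pointwise on $S$ to some $\mu$. Any finite number of slots involves only finitely many beliefs, so $B^{\mu_n}\to B^\mu$ and $F^{\mu_n}\to F^\mu$ on $S$. Thus $\mu$ attains $U_\omega$ on $S$, and we extend it by optimal actions elsewhere. For $y\in S$, optimality of $\mu_n$ and $\mu$ gives
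\[
F^{\mu_n}(y)\le\frac{U_\omega(y)-U_{\omega_n}(y)}{\omega_n-\omega}\le F^\mu(y).
\]
So $\partial_+U_\omega(y)=-F^\mu(y)$, which gives (\ref{eq:der}).

In case (b), (\ref{eq:der}) shows that $A_{\omega'}(\pi)>0=A_\omega(\pi)$ for $\omega'$ slightly above $\omega$. Hence the user is not indexable.

In case (a), suppose that $A_{\omega_1}(\pi)\le0<A_{\omega_2}(\pi)$ with $\omega_1<\omega_2$. Let $\omega$ be the largest zero of $A_{\cdot}(\pi)$ in $[\omega_1,\omega_2]$, so that $A_{\omega'}(\pi)>0$ on $(\omega,\omega_2]$. If $U_\omega(Q\pi)>0$, then $\pi$ is a tie, and (\ref{eq:der}) gives a contradiction. If $U_\omega(Q\pi)=0$, then $U_{\omega'}(Q\pi)=0$ for all $\omega'>\omega$, while $G(\pi)$ strictly decreases in the subsidy. Then $A_{\omega'}(\pi)<0$, again a contradiction. So $D(\omega)$ is increasing.

Finally, if $\omega\ge\sup R$, then $U=0$ and $D(\omega)=[0,1]$. If $\omega\le\inf R$, then $(1-\beta)U$ lies between $\inf R-\omega$ and $\sup R-\omega$. In that case
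\[
A_\omega\ge\inf R-\omega-\frac{\sup R-\inf R}{1-\beta},
\]
so $D(\omega)=\emptyset$ for all sufficiently negative $\omega$. \eop

\section{Proof of Lemma~\ref{lem:ratio}}\label{app:ratio}

\emph{Step 1: the two report cycles.} We have $U(\pi)\ge sG(\pi)>0$. By Lemma~\ref{lem:basic}(b), the policy transmits throughout $[\pi^0,1]$, so $a(1)$ is the schedule of all ones. For $i\in\{0,1\}$, write $K_i\chi=K_{a(i)}\chi(i)$ and $\kappa_i=\kappa(a(i))$. Then
\[
\kappa_0\le\kappa_1<1,\qquad u_i=K_iG,\qquad f_i=K_iH.
\]
The functional $K_0$ evaluates its argument only on $[0,\pi^0]$, and $K_1$ only on $[\pi^0,1]$.

\emph{Step 2: the ratio $G/H$.} Put $c=G(\pi)/H(\pi)>0$ and $J=G-cH$. Let $v_i=u_i-cf_i=K_iJ$ and $d=v_1-v_0$. Since $J(\pi)=0$, we have $J=\Delta+d\,e$, where
\[
\Delta(y)=\frac{R(y)-R(\pi)}{s},\qquad e(y)=y-\pi .
\]
Let $\theta=K_1e-K_0e$. Then $\theta\le(1-\pi)\kappa_1+\pi\kappa_0<1$. Apply $K_1-K_0$ to $J$. Because $\Delta$ is nondecreasing, we obtain
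\begin{equation}\label{eq:d}
(1-\theta)d=K_1\Delta-K_0\Delta\ge(\kappa_1-\kappa_0)\Delta(\pi^0)\ge0.
\end{equation}
Hence $d\ge0$, and
\begin{equation}\label{eq:ratio}
G(y)\ge cH(y)\quad\text{for all }y\ge\pi .
\end{equation}

\emph{Step 3: consequences of a failure.} Suppose that $H(\pi)\le K_bH(\pi)$ for some schedule $b$. Then $\kappa(b)>0$. Since $Q^t\pi>\pi$ for $t\ge1$, we have $K_be(\pi)>0$ and $K_b\Delta(\pi)\ge0$. Also $K_bG(\pi)\le\beta U(Q\pi)\le G(\pi)$. Therefore
\[
d\,K_be(\pi)\le K_bJ(\pi)\le G(\pi)-cH(\pi)=0,
\]
and so $d=0$.

The function $H$ is not constant, because $H>0$ and $\kappa(b)<1$. Applying $K_1-K_0$ to $H=H(\pi)+(f_1-f_0)e$ gives
\[
(1-\theta)(f_1-f_0)=(\kappa_1-\kappa_0)H(\pi).
\]
Thus $\kappa_0<\kappa_1$, and (\ref{eq:d}) forces $\Delta(\pi^0)=0$. It follows that $v_0=K_0\Delta\le0$, that is,
\begin{equation}\label{eq:v0}
u_0\le cf_0 .
\end{equation}

\emph{Step 4: a better schedule after a low report.} We have $\phi(\pi)\le0$. Otherwise $\phi>0$ on $[\pi,\pi^0]$, so $\beta^tH(Q^t\pi)$ strictly decreases in $t$, and then $K_bH(\pi)<H(\pi)$.

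The affine functions $\phi$ and $H-K_bH$ are thus nonpositive at $\pi$ and positive at $\pi^0$. So both are nonpositive on $[0,\pi]$. Let $j\ge0$ be the last index with $\xi_j\le\pi$. Then
\[
H(0)\le\beta^jH(\xi_j)\le\beta^jK_bH(\xi_j).
\]
All points $Q^t\xi_j$ with $t\ge1$ exceed $\pi$. Using (\ref{eq:ratio}), Lemma~\ref{lem:basic}(a) and $U(y)\ge\beta U(Qy)$, in that order, we get
\[
cH(0)\le\beta^jK_bG(\xi_j)\le\beta^{j+1}U(\xi_{j+1})\le u_0 .
\]
Since $H(0)=1/s+f_0$ and $c>0$, this contradicts (\ref{eq:v0}). \eop

\section{Proof of Proposition~\ref{prop:index}}\label{app:index}

\emph{Case 1, $\pi\ge\pi^0$.} At $\omega=W(\pi)$ we have $A_\omega(\pi)=0$, so Lemma~\ref{lem:basic}(b) gives $U=0$ on $[0,\pi]$. Hence $u_0=0$ and $G(\pi)=0$. The same lemma gives $U(p)=\max\{0,G(p)\}$, so $u_1=\gamma\max\{0,R(p)-\omega\}$. Therefore
\[
R(\pi)-\omega+\gamma\pi\max\{0,R(p)-\omega\}=0 .
\]
The left side strictly decreases in $\omega$, and its root is the stated value.

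\emph{Case 1, $\pi<\pi^0$.} The affine function $\phi_L(y)=\tau_L(y)-\beta\tau_L(Qy)$ is positive at $\pi^0$. If $Y_{L,1}=\phi_L(\pi)>0$, then
\[
Y_{L,n}=\sum_{0\le t<n}\beta^t\phi_L(Q^t\pi)>0
\]
for every $n$. For such $L$, let $w_L$ be the minimum in (\ref{eq:W}). All minima over $1\le n\le\infty$ in this proof are attained, since the terms converge to their value at $n=\infty$.

Let $\omega<R(p)$. Then $U(p)>0$, so every optimal policy transmits at $p$. Solving $u_1=\beta G(p)$ gives $u_1=\gamma(R(p)-\omega+(1-p)u_0)$, and hence
\[
G=\rho-\omega\tau+u_0m .
\]
From $u_0\ge\beta^LG(\xi_L)$ we get $u_0\ge c_L(\rho(\xi_L)-\omega\tau(\xi_L))$, where the right side is $0$ for $L=\infty$. Equality holds if $L$ is \emph{optimal}, meaning that an optimal policy first transmits $L$ slots after a low report. The function $m$ is positive and decreasing, so $m(\pi)-\beta^nm(Q^n\pi)>0$. Consequently,
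\begin{equation}\label{eq:XY}
G(\pi)-\beta^nG(Q^n\pi)\ge X_{L,n}-\omega Y_{L,n},
\end{equation}
with equality for optimal $L$. For optimal $L$, the same elimination applied to $f_0,f_1$ gives $H=\tau_L$. By Lemma~\ref{lem:basic}(a), $A_\omega(\pi)$ is the minimum over $n\ge1$ of the left side of (\ref{eq:XY}).

Suppose that $Y_{L,1}>0$ and $\omega<w_L$. Since $\rho\le R(p)\tau$ on $[0,p]$, we have $w_L\le\rho_L(\pi)/\tau_L(\pi)\le R(p)$. So (\ref{eq:XY}) applies and gives $A_\omega(\pi)>0$. Hence $W(\pi)\ge w_L$.

Conversely, let $\omega<W(\pi)$, so that $A_\omega(\pi)>0$ and $G(\pi)>0$. Then $\omega<R(p)$, since otherwise $U=0$ on $[0,p]$ and $A_\omega(\pi)=R(\pi)-\omega\le0$. Take an optimal $L$. Lemma~\ref{lem:ratio} gives $Y_{L,1}>0$, and equality in (\ref{eq:XY}) gives $\omega<w_L$. This proves (\ref{eq:W}).

\emph{Case 2.} The solution of (\ref{eq:nine}) consists of the continuation values of the policy that transmits $L_0$ slots after a low report and $L_1$ slots after a high one. It is therefore at most the true $(u_0,u_1)$ in each coordinate. By Lemma~\ref{lem:wait}, one of the nine pairs attains both coordinates. So $G=G_\omega$.

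If $G(\pi)\le\max\{0,\beta G(Q\pi)\}$, then idling is optimal at $\pi$. Conversely, suppose that idling is optimal. If $U(\pi)=0$, then $G(\pi)\le0$. If $U(\pi)>0$, then Lemma~\ref{lem:wait} gives $G(\pi)\le U(\pi)=\beta G(Q\pi)$. \eop

\section{Proof of Proposition~\ref{prop:limits}}\label{app:limits}

In each part we choose a bounded function $G$ and let $U$ be the bounded solution of (\ref{eq:bell}) with this $G$ held fixed. We then put $u_0=\beta U(r)$, $u_1=\beta U(p)$ and
\[
R(y)=s\,[G(y)-(1-y)u_0-yu_1].
\]
Now (\ref{eq:G}) holds with $\omega=0$, so $U$ is the value function for $R$ at that subsidy. If $G$ is convex, so is $R$. By Lemma~\ref{lem:crit}(b), it remains to find a tie with negative marginal work under every optimal policy.

\emph{(i)} By hypothesis,
\[
\sum_{t\ge1}\beta^t\xi_t=\frac{\beta r}{(1-\beta)(1-\beta(p-r))}>1 .
\]
Fix $L$ with $\sum_{t<L}\beta^t\xi_t>1$. On $[0,\pi^0)$, let $P(y)=(\pi^0-y)^{-\alpha}$ with $\alpha=\ln\beta/\ln(p-r)>0$. This function is increasing and strictly convex, and $P(y)=\beta P(Qy)$.

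For $\pi\in(0,r)$, let $G$ be the maximum of the tangents to $P$ at $\pi$, $Q\pi$ and $\xi_L$. For $y<\pi^0$ we have $\beta^nG(Q^ny)\le P(y)$, with equality exactly when $Q^ny$ is one of these three points. The orbits of $0$ and $\pi$ are disjoint, since $\xi_t<Q^t\pi<\xi_{t+1}$. Hence $\pi$ is a tie, every optimal policy transmits at $Q\pi$, and every optimal policy first transmits $L$ slots after a low report. It also transmits at $p$, because $G$ is positive and increasing on $[\pi^0,1]$.

Thus $M(\pi)=\phi(\pi)$, $f_0=\beta^LH(\xi_L)$ and $f_1=\beta H(p)$. In particular, $\phi$ does not depend on $\pi$. These equations give $\phi(1)=1$ and
\[
\sum_{0\le t<L}\beta^t\phi(\xi_t)=H(0)-\beta^LH(\xi_L)=1 .
\]
Substituting $\phi(y)=(1-y)\phi(0)+y$, we find
\[
\phi(0)\sum_{0\le t<L}\beta^t(1-\xi_t)=1-\sum_{0\le t<L}\beta^t\xi_t<0 .
\]
So $M(\pi)<0$ when $\pi$ is small enough.

\emph{(ii)} Since $Q$ is decreasing, $0<p$ and $r<1$, the two orbits interlace:
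\[
\zeta_1<\xi_2<\zeta_3<\xi_4<\cdots<\pi^0<\cdots<\xi_3<\zeta_2<\xi_1 .
\]
For $\epsilon>0$, let
\[
G(y)=\begin{cases}
-1-y,& y<\xi_4,\\
\epsilon/\beta-(y-\xi_4),& \xi_4\le y<\xi_3,\\
\epsilon-(y-\xi_3),& \xi_3\le y<r,\\
1/\beta-(y-r),& y\ge r.
\end{cases}
\]
For small $\epsilon$, $G$ is negative at all $\xi_t$ and $\zeta_t$ with $t\ge1$, except at $r$, $\xi_3$ and $\xi_4$. Hence every optimal policy transmits at $r$ and at $\xi_4$, and never transmits after a high report. Thus $u_0=1$, $u_1=0$, and $\xi_3$ is a tie. The reward is a step function with successive values
\[
-2,\quad \epsilon/\beta+\xi_4-1,\quad \epsilon+\xi_3-1,\quad 1/\beta+r-1,
\]
which increase for small $\epsilon$.

We have $f_1=0$ and $f_0=\beta/(1-\beta(1-r))$. As $\beta\to1$,
\[
M(\xi_3)=H(\xi_3)-\beta H(\xi_4)\to-\frac{\xi_3-\xi_4}{r}<0 .
\]

\emph{(iii)} In this part, functions are written in the coordinate $z=64(y-1/2)$, in which $Qz=-z/2$. The beliefs after a low report are $16,-8,4,-2,\ldots$, and those after a high report are $-16,8,-4,2,\ldots$. Let $\beta\ge0.9$. Let $G$ interpolate linearly between the values
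\[
\begin{array}{c|cccccc}
z&-16&-8&-2&1&8&16\\ \hline
G&\eta&4&-1/2&-1&13&200
\end{array}
\]
and extend its two end pieces linearly. The number $\eta$ is chosen below. Note that $G(-4)=G(2)=1$ and $G(4)=5$.

The interval $[-2,1]$ is invariant under $Q$, and $G<0$ on it. So $U=0$ there, and idling is the only optimal action. Working outward with (\ref{eq:bell}), transmitting is the only optimal action at $2$, $4$, $-4$ and $8$, and
\begin{gather*}
U(2)=0.9,\qquad U(4)=4.5,\qquad U(-4)<1,\\
11.7<U(8)<11.8 .
\end{gather*}
At $-8$ only idling is optimal, since $4<4.5\beta$. At $16$ only transmitting is optimal, and $U(16)\ge180$. None of these values depends on $\eta$.

Set $\eta=\beta U(8)\in(10,12)$, which makes $-16$ a tie. The slopes of $G$ in $z$ are
\[
\tfrac{4-\eta}{8},\quad-\tfrac34,\quad-\tfrac16,\quad2,\quad\tfrac{187}{8}.
\]
They increase and exceed $-1$. Also $u_0-u_1\ge162-12>64$. Hence $R$ is convex and increasing in $y$.

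Under any optimal policy, the schedule is
\begin{align*}
&(1,0,1,0,0,\ldots)&&\text{after a low report},\\
&(*,1,1,1,0,0,\ldots)&&\text{after a high report},\\
&(1,1,1,0,0,\ldots)&&\text{after the tie},
\end{align*}
where $*$ is $0$ or $1$. Define $K_i$ and $\kappa_i$ as in Appendix~\ref{app:ratio}. These schedules have mass less than $1$ even at $\beta=1$. So for each value of $*$, the solution of $f_i=K_iH$, and with it $M(-16)$, extends continuously to $\beta=1$. It suffices to show that $M(-16)<0$ there.

At $\beta=1$ we have $\kappa_0=0.99$ and $\kappa_1\ge0.999$. Write $H=\bar H+\sigma z$, where $\bar H>0$. Since $64\sigma=f_1-f_0=K_1H-K_0H$,
\[
(64+K_0z-K_1z)\,\sigma=(\kappa_1-\kappa_0)\bar H .
\]
As $|K_iz|\le16$, the factor on the left lies in $[32,96]$. So $\sigma\ge0.009\bar H/96$. After the tie, the schedule puts weights $0.9$, $0.09$ and $0.009$ on $z=8$, $-4$ and $2$. Therefore
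\begin{align*}
M(-16)/s&=0.001\bar H-(16+6.858)\,\sigma\\
&<0.001\bar H-0.0015\bar H<0 .
\end{align*}
\eop

\end{document}
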